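\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LSd}{\mathcal{L}^d(\S)}
\newcommand{\AXpd}{\mathit{AX}^{+,d}}
\newcommand{\disc}{\mathit{disc}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{The Price of Local Constraints in Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

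\begin{abstract}
Beckers, Halpern, and Hitchcock extended causal models with non-causal constraints and a disconnection operation, and axiomatized the resulting logic. Their completeness theorem counts an arbitrary set of states as a constraint, whereas the constraints in their examples each relate only a few variables. We determine what it costs to insist on constraints of the latter kind. Consider inputs of length $m$, consisting of a finite signature and a formula, and possibly cyclic models whose constraint is a conjunction of conditions on at most $k$ variables each, where $k=k(m)$ is nondecreasing and efficiently computable. Satisfiability is NP-complete if $k\ge m^\epsilon$, and so for arbitrary constraints. It is NEXP-complete if $k\le(1-\epsilon)\log_2 m$, and so for every constant $k$. For $\log_2 m<k\le m^{o(1)}$, its nondeterministic time complexity is $m^{\Theta(\log_2 m/\log_2(2k/\log_2 m))}$. The last two lower bounds need no unproved assumptions and hold for formulas that merely say which interventions have solutions. In these two ranges, every sound and complete proof system with efficiently checkable proofs needs proofs of superpolynomial length. For acyclic models and constant $k$, satisfiability is PSPACE-complete.
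\end{abstract}

\section{Introduction}

The variables in a causal model are often related in ways that are not causal. A temperature in Celsius fixes the temperature in Fahrenheit, and a patient's total cholesterol is the sum of its components. Beckers, Halpern, and Hitchcock \cite{BHH} (BHH from now on) capture such relationships by adding a \emph{constraint} to a causal model, which says what combinations of values are possible. They also let an intervention \emph{disconnect} variables from their equations. Their main theorem gives a sound and complete axiomatization of the resulting logic for finite signatures.

The constraints in the three worked examples of BHH are conjunctions of equations, each involving at most four variables. The completeness theorem, on the other hand, lets any set of states serve as the constraint, and its proof uses this freedom. Call a constraint \emph{$k$-local} if it is a conjunction of conditions that each mention at most $k$ endogenous variables. How far can the logic be restricted to local constraints before reasoning in it becomes harder?

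This paper answers that question. Restoring completeness takes just one more axiom scheme, but the effect on complexity is large. Let $m$ be the length of the formula together with its finite signature, and let $k$ be a nondecreasing, efficiently computable function of $m$. (All logarithms are to base 2.) If cyclic models are allowed, as they are by BHH, the complexity of satisfiability is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Variables per condition & Complexity of satisfiability\\
\hline
$k\le(1-\epsilon)\log m$ & NEXP-complete\\
$\log m<k\le m^{o(1)}$ & nondeterministic time $m^{\Theta(\log m/\log(2k/\log m))}$\\
$k\ge m^{\epsilon}$, or no bound & NP-complete\\
\hline
\end{tabular}
\end{center}
Thus there is a sharp threshold at $k=\log m$, where the complexity falls from exponential to quasi-polynomial. In the first two rows the problem is provably not in NP, and no choice of axioms gives all valid formulas efficiently checkable proofs of polynomial length.

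The hard formulas in these two rows are very simple. BHH suggest thinking of an intervention as disallowed when it has no solution, and ask for a better understanding of which interventions have solutions. Our formulas just list some interventions that are to be allowed and some that are to be disallowed. With local constraints, it is already hard to tell whether such a list is consistent.

The complexity of causal reasoning has been studied before. Halpern \cite{Hal98,Hal00} showed that, without constraints or disconnection, satisfiability in acyclic models is NP-complete. D\"orfler et al.\ \cite{DZBL} and Bl\"aser et al.\ \cite{BDLZ} proved PSPACE- and NEXP-completeness results for probabilistic causal languages with a summation operator. These results concern models without constraints; we compare them with ours in Section~\ref{sec:discussion}.

We proceed as follows. Section~\ref{sec:review} recalls the framework of BHH. Section~\ref{sec:local} introduces local constraints and states the main theorem, whose upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:more} treats the length of proofs and acyclic models, and Section~\ref{sec:discussion} concludes.

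\section{Causal Models With Constraints}\label{sec:review}

The models and the language in this section are those of BHH. A \emph{signature} $\S=(\U,\V,\R)$ consists of exogenous variables $\U$, endogenous variables $\V$, and a nonempty range $\R(X)$ for each variable $X$. All signatures in this paper are finite. A \emph{context} $\vec u$ assigns values to $\U$, and a \emph{state} $\vec v$ assigns values to $\V$. We write $v_X$ for the value of $X$ in $\vec v$, and $\vec v_K$ for the restriction of $\vec v$ to $K\subseteq\V$.

A \emph{causal model with constraints} is a triple $M=(\S,\F,\C)$. For some of the variables $X\in\V$, $\F$ provides an \emph{equation} $X=F_X$, where $F_X$ is a function of all the other variables. The constraint $\C$ is a set of pairs $(\vec u,\vec v)$. We call $\vec v$ \emph{admissible} in $\vec u$ if $(\vec u,\vec v)\in\C$, and write $\C_{\vec u}$ for the set of such states. The model is \emph{standard} if every endogenous variable has an equation and every state is admissible in every context. It is \emph{acyclic} if $\V$ can be ordered so that each $F_X$ depends only on the context and on earlier variables. Models need not be acyclic unless we say so.

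An \emph{intervention} has the form $I=(\disc(\vec X),\vec Y\gets\vec y)$, where $\vec X$ and $\vec Y$ are disjoint, possibly empty, subsets of $\V$. It disconnects $\vec X$ and sets $\vec Y$ to $\vec y$. We call the remaining endogenous variables \emph{active}. A \emph{solution} of $I$ in $(M,\vec u)$ is an admissible state that gives $\vec Y$ the values $\vec y$ and satisfies the equation of each active variable that has one.

A \emph{basic formula} has the form $[I]\psi$, where $\psi$ is a Boolean combination of events $X=x$. We have $(M,\vec u)\models[I]\psi$ if all solutions of $I$ satisfy $\psi$. The language $\LSd$ consists of the Boolean combinations of basic formulas, and $\dia{I}\psi$ abbreviates $\neg[I]\neg\psi$. In particular, $\dia{\V\gets\vec v}\true$ says that $\vec v$ is admissible. A \emph{solvability formula} is a conjunction of formulas of the forms $\dia{I}\true$ and $[I]\false$.

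Given the equations and a context, say that a state \emph{refutes} $[I]\psi$ if it agrees with the settings made by $I$, satisfies the equations of the active variables, and falsifies $\psi$. A basic formula is true exactly if no admissible state refutes it.

\begin{theorem}[BHH \cite{BHH}]\label{thm:bhh}
For every finite signature $\S$, the axiom system $\AXpd$ of \cite{BHH} is sound and complete for $\LSd$ over all causal models with constraints with signature $\S$.
\end{theorem}

All that we need to know about $\AXpd$ is that it includes the propositional tautologies and modus ponens.

\section{Causal Models With Local Constraints}\label{sec:local}

A model is \emph{$k$-local} if $\C$ is defined by a conjunction of conditions, each mentioning at most $k$ endogenous variables. Standard models are $k$-local for every $k$, and every model is $|\V|$-local.

For a set $W$ of states, let $\cl_k(W)$ consist of the states $\vec v$ such that, for every set $K$ of at most $k$ variables, some member of $W$ agrees with $\vec v$ on $K$. This is the smallest superset of $W$ that can be defined by conditions on at most $k$ variables each. Hence $M$ is $k$-local iff $\cl_k(\C_{\vec u})=\C_{\vec u}$ for all $\vec u$. In a $k$-local model, if the states in $W$ are admissible, then so are those in $\cl_k(W)$. The members of $\cl_k(W)$ are essentially the \emph{$k$-limits} of $W$ used in circuit complexity \cite{HJP}.

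\begin{example}\label{ex:sum}
Let $X_1,\ldots,X_n$ be binary, with $n>k$, and let $\vec e_i$ be the state in which only $X_i$ is $1$. The formula
\[
\textstyle\left(\bigwedge_{i=1}^n\dia{\V\gets\vec e_i}\true\right)\Rightarrow\dia{\V\gets\vec 0}\true
\]
is valid in $k$-local models, since on any $k$ variables some $\vec e_i$ agrees with $\vec 0$. It is false under the constraint $X_1+\cdots+X_n=1$, so it is not provable in $\AXpd$.
\end{example}

This incompleteness is easily repaired. Consider the following axiom scheme, which has one instance for each state $\vec v$:
\[
\mathrm{LOC}_k.\qquad
\Bigl(\bigwedge_{K\subseteq\V,\ |K|\le k}\dia{\disc(\V-K),K\gets\vec v_K}\true\Bigr)\Rightarrow\dia{\V\gets\vec v}\true .
\]

\begin{proposition}\label{pro:ax}
$\AXpd$ together with $\mathrm{LOC}_k$ is sound and complete for $\LSd$ over the $k$-local models with signature $\S$.
\end{proposition}

\begin{proof}
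The conjunction $\Lambda$ of all instances of $\mathrm{LOC}_k$ holds in $(M,\vec u)$ iff $\cl_k(\C_{\vec u})=\C_{\vec u}$. This gives soundness. If $(M,\vec u)\models\Lambda$, then using the admissible states of $\vec u$ in every context gives a $k$-local model that satisfies the same formulas at $\vec u$. So if $\phi$ is valid in $k$-local models, $\Lambda\Rightarrow\phi$ is valid in all models, and is provable by Theorem~\ref{thm:bhh}.
\end{proof}

The next example suggests why locality nevertheless has a price.

\begin{example}\label{ex:loop}
Suppose that there are $n$ binary variables, and consider the formula $[\disc(\V-\{X,Y\})]\false$. With an arbitrary constraint, we can make it true whatever the equations are, by excluding the states that satisfy the equations for both $X$ and $Y$. Suppose instead that all states are admissible. Then, for each setting of the other variables, the two equations must be either $X=Y$ and $Y=1-X$, or $X=1-Y$ and $Y=X$. A model must now make $2^{n-2}$ binary choices, and further formulas can tie these choices together.
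\end{example}

We now define the decision problem. An \emph{input} is a pair $(\S,\phi)$ with $\phi\in\LSd$, where $\S$ is given by listing its variables and their values. We write $m$ for the length of the input. Thus there are at most $m$ pairs $(X,x)$ with $x\in\R(X)$, and $\phi$ has at most $m$ basic subformulas. We assume that an input can be padded to any greater length. An \emph{arity bound} is a nondecreasing function $k$ with positive integer values such that $k(m)$ can be computed in time polynomial in $m$. Let $\SAT_k$ be the set of inputs $(\S,\phi)$ such that $\phi$ is true in some context of some $k(m)$-local model with signature $\S$. Taking $k(m)=m$ gives the satisfiability problem for the logic of BHH.

When $k(m)>\log m$, we put
\[
\kappa(m)=\frac{2k(m)}{\log m}\qquad\mbox{and}\qquad\rho(m)=\frac{\log m}{\log\kappa(m)} .
\]
We usually omit the argument $m$. Note that $\kappa>2$, $\rho<\log m$, and $\kappa^\rho=m$. Inequalities on $k(m)$ in the statements below need hold only for sufficiently large $m$.

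\begin{theorem}\label{thm:main}
Let $k$ be an arity bound and let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] If $k(m)\le(1-\epsilon)\log m$, then $\SAT_k$ is NEXP-complete.
\item[(b)] If $\log m<k(m)\le m^{o(1)}$, then $\SAT_k\in\NTIME(m^{O(\rho(m))})$, and there is a $\delta>0$ such that $\SAT_k\notin\NTIME(m^{\delta\rho(m)})$.
\item[(c)] If $k(m)\ge m^\epsilon$, then $\SAT_k$ is NP-complete.
\end{enumerate}
The lower bounds in (a) and (b) hold even for solvability formulas over binary variables.
\end{theorem}

In case (b) we have $\rho(m)\to\infty$, so $\SAT_k\notin\mathrm{NP}$. For example, the complexity is $m^{\Theta(\log m)}$ when $k$ is about $2\log m$, and $m^{\Theta(\log m/\log\log m)}$ when $k$ is about $\log^2m$.

\section{An upper bound for local constraints}\label{sec:upper}

To show that a basic formula is false, we need only one admissible state that refutes it. So we can shrink the set of admissible states to $\cl_k(W)$, where $W$ consists of at most $m$ such witnesses. The following lemma bounds the size of this set. Its proof uses two familiar devices from learning theory: halving \cite{Lit}, and the use of the minimax theorem and sampling to obtain small majority votes \cite{Fre,GHR}.

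\begin{lemma}\label{lem:few}
Suppose that there are at most $m$ pairs $(X,x)$ with $x\in\R(X)$, that $W$ is a set of at most $m$ states, and that $k>\log m$. Then a superset of $\cl_k(W)$ can be listed in time $m^{O(1+\rho)}$.
\end{lemma}

\begin{proof}
If $W$ is empty, so is $\cl_k(W)$. Otherwise, fix $\vec v\in\cl_k(W)$. The \emph{plurality state} of a nonempty list of states gives each variable its most frequent value in the list, with ties broken in some fixed way. We show that $\vec v$ is the plurality state of one of $m^{O(1+\rho)}$ easily generated lists.

First suppose that $\kappa<64$, so that $\rho>(\log m)/6$. Let $W_0=W$. If $\vec v$ is not the plurality state of $W_i$, choose a variable on which the two differ, and let $W_{i+1}$ consist of the members of $W_i$ that agree with $\vec v$ on that variable. Then $|W_{i+1}|\le|W_i|/2$. Since $\vec v\in\cl_k(W)$, the set $W_i$ is nonempty for $i\le k$, and $k\ge\lfloor\log m\rfloor+1$. The process therefore stops after at most $\log m$ steps. So $\vec v$ is the plurality state of those members of $W$ that satisfy some list of at most $\log m$ events $X=x$. There are $m^{O(\log m)}=m^{O(\rho)}$ such lists.

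Now suppose that $\kappa\ge64$, and let $\eta=(\log m)/k=2/\kappa$. We claim that there is a probability $\mu$ on $W$ such that $\mu(\{\vec w:w_X\ne v_X\})\le\eta$ for every variable $X$. If not, the minimax theorem gives a probability on $\V$ under which each $\vec w\in W$ differs from $\vec v$ at a random variable with probability greater than $\eta$. Draw $k$ variables independently according to this probability. A given $\vec w$ agrees with $\vec v$ on all of them with probability less than $(1-\eta)^k\le e^{-\log m}<1/m$. Hence, for some draw, no member of $W$ does so. This contradicts $\vec v\in\cl_k(W)$, and proves the claim.

Draw $h=\lfloor4\rho\rfloor+1$ states independently according to $\mu$. For a given $X$, the probability that at least half of them differ from $\vec v$ on $X$ is at most
\[
2^h\eta^{h/2}=(8/\kappa)^{h/2}\le\kappa^{-h/4}<1/m .
\]
There are at most $m$ variables, so $\vec v$ is the plurality state of some list of $h$ members of $W$. There are at most $m^h$ such lists.
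\end{proof}

\begin{proposition}\label{pro:upper}
If $k$ is an arity bound with $k(m)>\log m$, then $\SAT_k\in\NTIME(m^{O(1+\rho)})$. Moreover, every input in $\SAT_k$ is satisfied in a $k(m)$-local model with $m^{O(1+\rho)}$ admissible states in each context.
\end{proposition}

\begin{proof}
The algorithm has four steps.
\begin{enumerate}
\item Guess truth values for the basic subformulas that make $\phi$ true. For each basic subformula guessed to be false, guess a state, its \emph{witness}. Let $W$ be the set of witnesses.
\item List a superset of $\cl_k(W)$, using Lemma~\ref{lem:few}. For each state on the list, either keep it, or delete it after guessing and checking a set of at most $k$ variables on which no member of $W$ agrees with it. The set $E$ of remaining states contains $\cl_k(W)$.
\item Guess which variables have equations, and guess the value of each $F_X$ at each argument $\vec v_{\V-\{X\}}$ with $\vec v\in E$.
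\item Accept if each witness refutes its formula, and no state in $E$ refutes a formula guessed to be true.
\end{enumerate}
This takes time $m^{O(1+\rho)}$. If the algorithm accepts, extend the guessed functions arbitrarily, and let $\cl_k(W)$ be the set of admissible states in every context. This model is $k$-local. Since $W\subseteq\cl_k(W)\subseteq E$, all basic subformulas have the guessed truth values, and there are at most $|E|$ admissible states.

Conversely, suppose that $(M,\vec u)\models\phi$ and $M$ is $k$-local. Take the truth values, admissible witnesses, and equations from $(M,\vec u)$, and delete every state outside $\cl_k(W)$. Then $E=\cl_k(W)\subseteq\C_{\vec u}$, so the algorithm accepts.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The lower bound has three ingredients. We first express a computation as a system of conditions on unknown Boolean functions. We then encode such a system by a list of disallowed interventions; the encoding works provided that all states with few 1s are admissible. Finally, we use locality to make these states admissible by means of a short list of allowed interventions.

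Write $[q]=\{1,\ldots,q\}$. A \emph{system} has a base $q\ge2$, a dimension $d$, function symbols $z_1,\ldots,z_p$, a set $P_j\subseteq[d]$ for each $z_j$, and a list of \emph{clauses}. We call $\vec a\in[q]^d$ an \emph{address}. A clause consists of a set $J\subseteq[p]$ with $2\le|J|\le4$ and a \emph{guard}, which is either $\true$ or a condition $a_i=s$. The system is \emph{satisfiable} if there are functions $z_j:[q]^d\to\{0,1\}$ such that
\begin{itemize}
\item $z_j(\vec a)$ depends only on the coordinates in $P_j$, and
\item for each clause and each $\vec a$ that satisfies its guard, the values $z_j(\vec a)$ with $j\in J$ are not all equal.
\end{itemize}
Systems are a variant of the dependency quantified Boolean formulas of Peterson and Reif \cite{PR}. The next lemma is the usual hardness argument for such formulas; we include it because we need to control the dimension.

\begin{lemma}\label{lem:system}
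Let $\Pi$ be a nondeterministic one-tape Turing machine. Given $x$, $q$, and $h$ such that $|x|$ and the running time of $\Pi$ on $x$ are at most $q^h-3$, we can construct a system of base $q$ and dimension $4h$ that is satisfiable iff $\Pi$ accepts $x$. This takes time polynomial in $|x|+q+h$, with an exponent that does not depend on $\Pi$.
\end{lemma}

\begin{proof}
By the standard tableau construction, $\Pi$ accepts $x$ iff a $q^h\times q^h$ array can be filled with tiles, from a finite set that depends only on $\Pi$, subject to conditions of two kinds. Horizontally and vertically adjacent tiles must be compatible. In addition, the tiles on the border must spell out the initial configuration, mark the ends of the tape, and show acceptance.

Read an address as a pair $(\alpha,\alpha')$ of cells, each given by $2h$ digits. Use a constant number of function symbols that depend only on $\alpha$ to encode a tile $g(\alpha)$, and as many that depend only on $\alpha'$ to encode a tile $g'(\alpha')$. We require, at every address, that $g(\alpha)$ be a tile permitted at $\alpha$; that $g(\alpha)=g'(\alpha')$ if $\alpha=\alpha'$; and that $g(\alpha)$ and $g'(\alpha')$ be compatible if $\alpha'$ is the next cell after $\alpha$ in its row or column. These requirements can be met iff the array can be filled.

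The requirements at an address are checked by a circuit with gates of fan-in at most two, whose inputs are the bits of the two tiles and the truth values of the conditions $a_i=s$. Its size is polynomial in $|x|+q+h$, and $\Pi$ affects only the constant factor. Add a function symbol, depending on all coordinates, for each condition $a_i=s$ and each gate. The symbol for $a_i=s$ is given its intended value by $q$ single literals, guarded by $a_i=1,\ldots,a_i=q$. That the gates are evaluated correctly and that the output is $1$ is expressed by disjunctions of at most three literals.

It remains to turn disjunctions into clauses. For each symbol $z$, add a symbol $\bar z$ with the same dependencies and a clause saying that $z$ and $\bar z$ differ, and write $\bar z$ for the literal $\neg z$. Add a symbol $z^*$ that depends on no coordinates. Replace each disjunction by the clause, with the same guard, saying that its literals and $z^*$ are not all equal. Complementing all the functions preserves every clause, so we can assume that $z^*=0$. Each new clause is then equivalent to the disjunction it replaces.
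\end{proof}

For the encoding, it helps to describe equations in a different way. Suppose that all variables are binary and have equations, and fix a context. The \emph{weight} of a state is its number of 1s. Let $\pi(\vec v)$ be the weight of $\vec v$ modulo 2, and define the \emph{label} of $X$ at $\vec v$ to be
\[
\lambda_X(\vec v)=F_X(\vec v_{\V-\{X\}})\oplus\bigoplus_{Y\ne X}v_Y .
\]
Then $\lambda_X$ does not depend on $X$, and $\vec v$ satisfies the equation for $X$ iff $\lambda_X(\vec v)=\pi(\vec v)$. Conversely, any Boolean functions $\lambda_X$ such that $\lambda_X$ does not depend on $X$ are the labels of a unique set of equations.

For nonempty $K\subseteq\V$, a \emph{$K$-cube} consists of all the states that agree with a given state outside $K$. It is \emph{blocked} if none of its states satisfies the equations for all the variables in $K$.

\begin{lemma}\label{lem:cube}
Let $Q$ be a $K$-cube.
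\begin{enumerate}
\item[(a)] If $\lambda_X$ is constant on $Q$ for each $X\in K$, then $Q$ is blocked iff these constants are not all equal.
\item[(b)] If $K=\{X,Y\}$ and $Q$ is blocked, then $\lambda_X$ and $\lambda_Y$ are constant on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\pi$ takes both values on $Q$. For (b), each of the two equations holds at exactly two of the four states of $Q$. No state satisfies both, so each satisfies exactly one. Thus $\lambda_X=1\oplus\lambda_Y$ on $Q$. The left side does not depend on $X$ and the right side does not depend on $Y$, so both are constant.
\end{proof}

By part (b), disallowing an intervention can make the label of $Y$ independent of $X$. Doing so also determines the label of $X$, so different uses of this idea would interfere with one another. We avoid this by giving each use its own copy of the state space, selected by a test variable. A second application of part (b) carries the label of $Y$ into that copy.

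\begin{proposition}\label{pro:encode}
Given a system of base $q$ and dimension $d$, we can construct, in time polynomial in $q$, $d$, and the size of the system, a signature with binary variables and a list $\D$ of interventions with the following properties.
\begin{enumerate}
\item[(a)] If the system is satisfiable, there is a standard model in which no intervention in $\D$ has a solution.
\item[(b)] If there is a model in which all states of weight at most $d+5$ are admissible and no intervention in $\D$ has a solution, then the system is satisfiable.
\end{enumerate}
\end{proposition}

\begin{proof}
There are no exogenous variables, so there is only one context. The \emph{main} variables are $A_{i,s}$, for $i\in[d]$ and $s\in[q]$, and $Z_1,\ldots,Z_p$. We say that \emph{block $i$ codes $s$} if $A_{i,s}=1$ and $A_{i,s'}=0$ for $s'\ne s$. Let
\[
N_j=\{A_{i,s}:i\notin P_j,\ s\in[q]\}\cup\{Z_l:l\ne j\}.
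\]
These are the variables on which the label of $Z_j$ should not depend. For each $j$ and each $X\in N_j$ there is also a \emph{test} variable $T_{j,X}$. We write a state as $(\vec y,\vec t\,)$, where $\vec y$ gives the main variables and $\vec t$ the test variables. Let $\vec e_{j,X}$ be the setting of the test variables in which only $T_{j,X}$ is $1$.

The list $\D$ contains three kinds of interventions. In each, every variable that is neither active nor set is disconnected.
\begin{enumerate}
\item[I1.] For each $j$ and $X\in N_j$: the active variables are $Z_j$ and $T_{j,X}$, and the other test variables are set to $0$.
\item[I2.] For each $j$ and $X\in N_j$: the active variables are $Z_j$ and $X$, and the test variables are set to $\vec e_{j,X}$.
\item[I3.] For each clause: the active variables are the $Z_j$ with $j\in J$, and the other $Z_l$ and all test variables are set to $0$. If the guard is $a_i=s$, then block $i$ is set so as to code $s$.
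\end{enumerate}
If $K$ is the set of active variables of an intervention, then the states that agree with its settings are partitioned into $K$-cubes. We call these the cubes of the intervention.

For (a), let $z_1,\ldots,z_p$ satisfy the system. Given $\vec y$, let $a_i(\vec y)$ be the least $s$ such that $A_{i,s}=1$, or $1$ if there is no such $s$. Put $\zeta_j(\vec y)=z_j(\vec a(\vec y))$. This does not depend on $Z_j$ or on any variable in $N_j$. For all $j$ and all $X\in N_j$, define
\begin{align*}
\lambda_{Z_j}(\vec y,\vec 0)&=\zeta_j(\vec y), &
\lambda_{T_{j,X}}(\vec y,\vec t\,)&=1\oplus\zeta_j(\vec y)\quad\mbox{for all $\vec t$},\\
\lambda_{Z_j}(\vec y,\vec e_{j,X})&=\zeta_j(\vec y), &
\lambda_X(\vec y,\vec e_{j,X})&=1\oplus\zeta_j(\vec y).
\end{align*}
Let all other values of the labels be $0$. These definitions do not conflict, since the settings $\vec e_{j,X}$ are distinct and $Z_j\notin N_j$. No label depends on its own variable, so the labels determine a standard model.

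On each cube of an intervention of kind I1 or I2, the labels of the two active variables are constant and different. On a cube of an intervention of kind I3, the address $\vec a(\vec y)$ is constant and satisfies the guard. The labels of the active variables are the constants $z_j(\vec a(\vec y))$, $j\in J$, which are not all equal. By Lemma~\ref{lem:cube}(a), all these cubes are blocked, so no intervention in $\D$ has a solution.

For (b), give an arbitrary equation to each variable that lacks one. This creates no new solutions. A cube of an intervention in $\D$ must then be blocked if all its states have weight at most $d+5$.

Suppose that $\vec y$ has weight at most $d+3$ and gives $Z_j$ the value $0$, and that $\vec y\,'$ results from $\vec y$ by changing some $X\in N_j$ from $1$ to $0$. Consider the interventions I1 and I2 for $j$ and $X$. The cubes of I1 through $(\vec y,\vec 0)$ and $(\vec y\,',\vec 0)$, and the cube of I2 through $(\vec y,\vec e_{j,X})$, contain only states of weight at most $d+5$. Applying Lemma~\ref{lem:cube}(b) to these three cubes gives
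\begin{equation}\label{eq:indep}
\lambda_{Z_j}(\vec y,\vec 0)=\lambda_{Z_j}(\vec y,\vec e_{j,X})=\lambda_{Z_j}(\vec y\,',\vec e_{j,X})=\lambda_{Z_j}(\vec y\,',\vec 0).
\end{equation}

For an address $\vec a$, let $\vec y^{\,j,\vec a}$ be the setting in which block $i$ codes $a_i$ for each $i\in P_j$, and all other main variables are $0$. Define $z_j(\vec a)=\lambda_{Z_j}(\vec y^{\,j,\vec a},\vec 0)$. This depends only on the coordinates in $P_j$.

Take a clause and an address $\vec a$ that satisfies its guard. Let $Q$ be the cube of the corresponding intervention I3 in which block $i$ codes $a_i$ for every $i$. Its states have weight at most $d+4$, so it is blocked. Let $(\vec y,\vec 0)\in Q$ and $j\in J$. Changing $Z_j$ to $0$ does not affect $\lambda_{Z_j}$, and leaves weight at most $d+3$. By (\ref{eq:indep}), we can then change the variables in $N_j$ to $0$, one at a time, without affecting $\lambda_{Z_j}$. The result is $(\vec y^{\,j,\vec a},\vec 0)$. Thus $\lambda_{Z_j}$ has the constant value $z_j(\vec a)$ on $Q$. By Lemma~\ref{lem:cube}(a), the values $z_j(\vec a)$, $j\in J$, are not all equal, as required.
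\end{proof}

For the last ingredient we use two known constructions.

\begin{fact}[Universal sets \cite{NSS}]\label{fact:universal}
For $k\le n$, one can construct in time $2^kk^{O(\log k)}n^{O(1)}$ a set $W\subseteq\{0,1\}^n$ whose restriction to any $k$ coordinates is all of $\{0,1\}^k$.
\end{fact}

\begin{fact}[Cover-free families {\cite[Theorem 1]{BG}}]\label{fact:cff}
For $1\le r<k$ and $r+k\le n$, one can construct in time polynomial in $n$ and $\binom{r+k}{r}$ a set $W\subseteq\{0,1\}^n$ such that, for any $r$ coordinates and any $k$ other coordinates, some member of $W$ is $1$ on all of the former and $0$ on all of the latter.
\end{fact}

We apply these with $k$ and $r+k$ dummy coordinates, respectively, which we then delete. This removes the assumptions on $n$. In the first case $\cl_k(W)$ contains all states. In the second it contains all states of weight at most $r$, since a pattern with at most $r$ ones and at most $k$ zeros can be filled out using the dummy coordinates.

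\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{pro:upper} gives the upper bound in (b), where $\rho\to\infty$, and in (c), where $\rho=O(1)$. For the upper bound in (a), guess the equations and admissible states for one context, and check locality and the truth of $\phi$ by brute force. NP-hardness in (c) holds because a Boolean combination $\psi$ of events is true in some state iff $\dia{\,}\psi$ is true in some model, which can be taken to be standard.

For the remaining lower bounds, let $L$ be a language and let $x$ be a string of length $\ell$. We can assume throughout that $\ell$ is large. We apply Lemma~\ref{lem:system} and Proposition~\ref{pro:encode} to a machine for $L$, obtaining a signature with $n$ variables and a list $\D$. We put $m=\ell^c$ for a suitable integer $c$, and construct a set $W$ such that $\cl_{k(m)}(W)$ contains all states of weight at most $d+5$. Let
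\[
\phi_x=\bigwedge_{\vec w\in W}\dia{\V\gets\vec w}\true\ \wedge\ \bigwedge_{I\in\D}[I]\false .
\]
If $x\in L$, then $\phi_x$ holds in a standard model, by Proposition~\ref{pro:encode}(a). If $\phi_x$ holds in a $k(m)$-local model, then all states in $\cl_{k(m)}(W)$ are admissible, so $x\in L$ by Proposition~\ref{pro:encode}(b). Provided that the signature and $\phi_x$ have total length at most $m$, padding them to length $m$ therefore reduces $L$ to $\SAT_k$. It remains to choose the parameters.

For (a), let $L\in\mathrm{NEXP}$. Take $q=2$ and $h$ polynomial in $\ell$, and take $W$ from Fact~\ref{fact:universal}. Since $2^kk^{O(\log k)}\le m^{1-\epsilon/2}$, the signature and $\phi_x$ have length at most $\ell^{c_1}m^{1-\epsilon/2}$, where $c_1$ does not depend on $c$. This is $o(m)$ if $c>2c_1/\epsilon$. The reduction takes polynomial time, so $\SAT_k$ is NEXP-hard.

For (b), let $\gamma\in(0,1/13)$ be a constant, to be fixed along with $c$. Choose an integer $\tau=\tau(\ell)$, computable in time polynomial in $\ell$, such that
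\[
\gamma\rho(m)/2\le\tau\le\gamma\rho(m),
\]
and let $f(\ell)=\ell^{\tau}$. Since $\tau\to\infty$, the function $f$ is superpolynomial and time-constructible. Let $L\in\NTIME(f)$. It is accepted by a one-tape machine in time $O(f^2)$, so we can take $q=\ell$ and $h=3\tau$. As $h\le3\log m\le\ell$, the signature and $\D$ are constructed in time polynomial in $\ell$, with an exponent independent of $L$, $c$, and $\gamma$.

Take $W$ from Fact~\ref{fact:cff}, with $r=d+5=12\tau+5$. Writing $\beta=13\gamma$, we have $r\le\beta\rho<\log m<k$. The function $(2ek/r)^r$ increases with $r$ for $r\le2k$, and $2k/\rho=\kappa\log\kappa\le\kappa^2$. Using $\kappa>2$ and $\kappa^\rho=m$, we get
\[
\binom{r+k}{r}\le\Bigl(\frac{2ek}{r}\Bigr)^{r}\le\Bigl(\frac{e\kappa^2}{\beta}\Bigr)^{\beta\rho}\le m^{\beta(2+\log(e/\beta))}.
\]
The last exponent tends to $0$ with $\gamma$. Also, $k\le\ell$, because $k\le m^{o(1)}$. We can therefore fix $\gamma$ so small that, given $k$ and $\tau$, the signature and $\phi_x$ are constructed in time at most $\ell^{c_2}m^{1/2}$, where $c_2$ is independent of $L$ and $c$. Fix $c>2c_2$, so that their length is $o(m)$. We have shown that every $L\in\NTIME(f)$ reduces to $\SAT_k$ by a reduction whose output has length $\ell^c$ and whose running time is $O(\ell^{c_3})$, where $c_3$ is independent of $L$.

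Let $\delta=\gamma/(20c)$, and suppose that $\SAT_k\in\NTIME(m^{\delta\rho(m)})$. Then $\NTIME(f)\subseteq\NTIME(f_1)$, where $f_1(\ell)=\ell^{c_3}+\ell^{c\delta\rho(\ell^c)}$. If $m\le m'\le m^2$, then $\kappa(m')\ge\max(2,\kappa(m)/2)\ge\sqrt{\kappa(m)}$, since $k$ is nondecreasing; hence $\rho(m')\le4\rho(m)$. Applying this with $m'=(\ell+1)^c$ gives
\[
f_1(\ell+1)\le\ell^{2c_3}+\ell^{8c\delta\rho(m)}=\ell^{2c_3}+\ell^{0.4\gamma\rho(m)}=o(f(\ell)).
\]
The nondeterministic time hierarchy theorem \cite{SFM} says that if $f$ is time-constructible and $f_1(\ell+1)=o(f(\ell))$, then $\NTIME(f)\not\subseteq\NTIME(f_1)$. This contradiction proves (b). In both (a) and (b), $\phi_x$ is a solvability formula over binary variables.
\end{proof}

In case (b), the first conjunct of $\phi_x$ forces at least $q^d=m^{\Omega(\rho)}$ states to be admissible. So the bound on the number of states in Proposition~\ref{pro:upper} is also tight in this range, up to the constant in the exponent.

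\section{Proof length and acyclic models}\label{sec:more}

One might hope that some axiomatization other than that of Proposition~\ref{pro:ax} would make all proofs short. We now rule this out. Following Cook and Reckhow \cite{CR}, a \emph{proof system for $k$-local validity} is a polynomial-time relation between inputs and strings, called proofs, such that an input $(\S,\phi)$ of length $m$ has a proof iff $\phi$ is valid in all $k(m)$-local models with signature $\S$. Any sound and complete axiomatization whose axioms and rules can be recognized in polynomial time is of this kind. (If all tautologies are axioms, as in $\AXpd$, each one that is used must come with a propositional derivation.)

\begin{theorem}\label{thm:proofs}
Let $k$ be as in part (a) or part (b) of Theorem~\ref{thm:main}. For every proof system for $k$-local validity, there is a $\delta>0$ such that infinitely many valid inputs have no proof of length at most $2^{m^\delta}$ in case (a), or at most $m^{\delta\rho(m)}$ in case (b).
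\end{theorem}

\begin{proof}
Let $f(\ell)=2^\ell$ in case (a), and let $f$ be as in the proof of Theorem~\ref{thm:main} in case (b). View each string $x$ as a padded code of a nondeterministic machine. Let $L$ consist of those $x$ for which a universal machine, run for $f(|x|)$ steps, can find an accepting computation of that machine on $x$. Then $L\in\NTIME(f)$. The complement of $L$ is not in $\NTIME(f^{1/3})$: the simulation has at most quadratic overhead, so a sufficiently long code $x$ of a machine accepting the complement in that time would satisfy $x\in L$ iff $x\notin L$.

Use the reduction in the proof of Theorem~\ref{thm:main}, but output $\neg\phi_x$, padded to length $m=\ell^c$. This input is valid iff $x\notin L$. Suppose that all but finitely many valid inputs have proofs of the stated length. By guessing and checking a proof, we can accept the complement of $L$ in time $2^{O(\ell^{c\delta})}$ in case (a), and $\ell^{O(1+\delta\rho(m))}$ in case (b), where the constants do not depend on $\delta$. For small enough $\delta$ this is $O(f(\ell)^{1/3})$, a contradiction.
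\end{proof}

In case (c), validity is in coNP, by the algorithm of Proposition~\ref{pro:upper} applied to the negated formula. A superpolynomial lower bound for all proof systems in that range would therefore separate NP from coNP.

The models built in Proposition~\ref{pro:encode} are cyclic. This cannot be avoided in Theorem~\ref{thm:main}(a) unless $\mathrm{PSPACE}=\mathrm{NEXP}$, but locality has a price for acyclic models too. Let $\SAT^{\mathrm{acyc}}_k$ be defined like $\SAT_k$, using only acyclic models. The hardness argument below is close to that of D\"orfler et al.\ \cite{DZBL}, with disconnection in place of summation.

\begin{theorem}\label{thm:acyclic}
For every arity bound $k$, $\SAT^{\mathrm{acyc}}_k$ is in PSPACE. It is PSPACE-complete if $k(m)\le(1-\epsilon)\log m$ for some $\epsilon>0$, and it is in $\NTIME(m^{O(1+\rho)})$ if $k(m)>\log m$.
\end{theorem}

\begin{proof}
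For the last claim, modify the algorithm of Proposition~\ref{pro:upper} so that it guesses an order on $\V$, and guesses each $F_X$ as a function of the earlier variables only.

For membership in PSPACE, guess truth values and a set $W$ of witnesses as in that algorithm, an order $X_1,\ldots,X_n$, and the set of variables that have equations. Consider a game with $n$ rounds. In round $i$, the first player names a value for $F_{X_i}$, if $X_i$ has an equation, and the second player then names a value for $X_i$. A play determines a state $\vec v$ and determines which equations $\vec v$ satisfies. The first player wins if $\vec v$ refutes each formula of which it is the witness and, in case $\vec v\in\cl_k(W)$, refutes no formula guessed to be true. Her strategies are exactly the sets of equations that respect the order. As in Proposition~\ref{pro:upper}, the input is satisfiable iff she has a winning strategy for some guess. Membership in $\cl_k(W)$, and hence the winner of the game, can be decided in polynomial space.

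For hardness, take a quantified Boolean formula $\forall X_1\exists X_2\cdots\forall X_{2h-1}\exists X_{2h}\,\psi$. Use the binary variables $X_1,\ldots,X_{2h},T$. As in the proof of Theorem~\ref{thm:main}(a), a universal set gives conjuncts that make all states admissible, and we can choose a polynomial $m$ so that these and the following conjuncts fit into length $m$. For $2\le i\le2h$ and $s\in\{0,1\}$, add the conjunct $[I_{i,s}](X_i=s)$, where $I_{i,s}$ sets $T$ to $1$, $X_{i-1}$ to $s$, and all other variables except $X_i$ to $0$. These conjuncts force $X_i$ to have an equation that depends on $X_{i-1}$. So in an acyclic model, $F_{X_i}$ cannot depend on $X_j$ for $j>i$. Finally, add
\[
[\disc(X_1,X_3,\ldots,X_{2h-1}),T\gets0]\psi .
\]
In an acyclic $k(m)$-local model of the conjunction, the equations for $X_2,X_4,\ldots,X_{2h}$ at $T=0$ form a winning strategy for the existential player. Conversely, a winning strategy gives a standard acyclic model. Let $T$ and $X_1$ be constant. For $i\ge2$, let $X_i$ copy $X_{i-1}$ when $T=1$; when $T=0$, let it follow the strategy if $i$ is even and be $0$ if $i$ is odd.
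\end{proof}

\section{Discussion and Related Work}\label{sec:discussion}

Satisfiability in the logic of BHH is in NP because a model can discard every state that is not needed as a witness. Local constraints take away this freedom, and Theorem~\ref{thm:main} measures how much of it is left for a given $k$. We close with three comments.

First, Halpern \cite{Hal98} conjectured that his NP-completeness result for acyclic models extends to arbitrary standard models. That conjecture concerns the language without disconnection, and our lower bounds say nothing about it. They do show that its analogue for $\LSd$ is false: by Lemma~\ref{lem:system} and Proposition~\ref{pro:encode}, satisfiability of $\LSd$ in standard models is NEXP-hard. So although BHH show that disconnection can be eliminated over a finite signature, it matters a great deal how concisely it lets us speak.

Second, the closest lower bounds that we know of are for probabilistic languages with summation, interpreted in acyclic models. For linear terms, D\"orfler et al.\ \cite{DZBL} show that satisfiability is PSPACE-complete for interventional formulas and NEXP-complete for counterfactual ones, which can combine several interventions in one event. Bl\"aser et al.\ \cite{BDLZ} show that the interventional problem becomes NEXP-complete when the causal graph is part of the input. Neither device is available in $\LSd$. No graph is given, and a basic formula can only examine solutions one at a time. Proposition~\ref{pro:encode} instead obtains the required independences from feedback loops that have no solution. We know of no earlier result relating the complexity of a causal logic to the arity of its constraints.

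Third, some questions remain. Theorem~\ref{thm:main} does not cover the window in which $k\le\log m$ and $k/\log m\to1$, and part (b) determines the exponent only up to a constant factor. For acyclic models with $\log m<k\le m^{o(1)}$, we have proved only an upper bound. It would also be interesting to know what happens when the equations, and not just the constraints, may each involve only a few variables.

\end{document}
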